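# Robust Exponential Escape in Controllable All-Against-One Linear-Quadratic Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an All-Against-One (AAO) linear-quadratic differential game, a group of pursuers steers the state toward the origin and one evader steers it away. Talebi, Simaan and Qu bounded the closed-loop Nash trajectory when the pursuers' state weights dominate the evader's, and read the bound as a guarantee of capture on long horizons. This paper shows that the guarantee fails robustly, even for stable and controllable plants. For every dimension $n\ge3$ we construct an open set of such games in which the pursuers share $n-1$ actuators and one control weight. The Nash solution exists on every horizon. Yet on long horizons the state grows exponentially from every initial condition outside a hyperplane, although a constant feedback announced in advance would secure capture. The number $n-1$ cannot be raised. If pursuers with positive definite weights jointly actuate all $n$ directions, the terminal state decays exponentially in an integral sense over the horizons on which the solution exists. The rate is explicit and depends on neither the drift nor the evader.

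## I. Introduction

A system operated by several decision makers may contain one member who works against the rest. Talebi, Simaan and Qu [1] modelled this situation as an All-Against-One (AAO) Linear-Quadratic Differential (LQD) game. The basic question for the group is whether it prevails when given enough time.

We consider time-invariant games with dynamics

$$\dot x=Ax+\sum_{j=1}^M B_ju_j,\qquad x(t_0)=x_0\in\mathbb R^n, \tag{1}$$

and costs

$$J_i=\tfrac12x(t_f)^\top S_{if}x(t_f)+\tfrac12\int_{t_0}^{t_f}\big(x^\top Q_ix+u_i^\top R_iu_i\big)dt,\qquad R_i>0. \tag{2}$$

Player 1, the evader, has $Q_1<0$ and $S_{1f}<0$. Players $2,\dots,M$ are the pursuers, and throughout this paper they have $Q_i>0$ and $S_{if}>0$. Write $T=t_f-t_0$ and $H_i=B_iR_i^{-1}B_i^\top$, and let a prime denote differentiation in the time to go $\tau=t_f-t$. The closed-loop Nash strategies [1], [2] are $u_i=-R_i^{-1}B_i^\top S_ix$, where

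$$S_i'=\bar A^\top S_i+S_i\bar A+Q_i+S_iH_iS_i,\quad S_i(0)=S_{if},\qquad \bar A=A-\sum_{j=1}^MH_jS_j. \tag{3}$$

Theorem 3 of [1] assumes that (3) is solvable and that the pursuers dominate, in the sense that

$$\widehat Q=\sum_{i=1}^MQ_i>0,\qquad \sum_{i=1}^MS_{if}>0. \tag{4}$$

It then establishes

$$\|x(t)\|^2\le\frac{\overline\lambda_P}{\underline\lambda_P}\exp\Big(-\frac{\lambda_{\min}(\widehat Q)}{\overline\lambda_P}(t-t_0)\Big)\|x_0\|^2, \tag{5}$$

where $\overline\lambda_P$ and $\underline\lambda_P$ are the extreme eigenvalues of $P=\sum_iS_i$ over the horizon. Inequality (5) is correct, but its constants depend on $T$. To deduce capture on long horizons one must control them, and an uncontrollable unstable mode shows that some further hypothesis is needed. For a single regulator, controllability suffices [3]. We ask whether it suffices here.

Earlier work does not answer this question. Sufficient conditions for solvability of the Nash Riccati equations appear in [4], [5]. Their long-horizon limit was analyzed for scalar two-player games in [6]. Convergence and turnpike theorems are known, under additional hypotheses, for zero-sum games [7] and for open-loop equilibria [8]. The closest study of non-convergence is [9], which treats discrete-time games with positive definite weights. Its simulations find three regimes: convergence, periodic orbits, and bounded non-convergent motion. The regime constructed here is unbounded, and we know of no earlier example of it on an open set of controllable games.

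Section II shows that for $n\ge3$ there is an open set of games with pursuers sharing $n-1$ actuators in which the state grows exponentially on long horizons. In these games (4) holds, $A$ is Hurwitz, each pursuer alone can control the plant, and (3) is solvable on every horizon. Section III examines two remedies, an $n$-th actuator and commitment. The first shows that $n-1$ is the exact limit. Section IV gives examples and Section V concludes. The main tool is the classical method of averaging [10], and the estimate needed from it is proved in full.

### A. Notation

The vectors $\mathbf e_j$ form the standard basis of $\mathbb R^{n-1}$, and $\|\cdot\|$ is the Euclidean norm. We split $x=(z,y)\in\mathbb R\times\mathbb R^{n-1}$ and partition matrices accordingly. A term $O(\varepsilon)$ is bounded by $C\varepsilon$, where $C$ depends only on $n$ and $M$. In particular, $C$ does not depend on $\tau$.

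We repeatedly use the following consequence of variation of constants.

**(P)** If $Y'=K(\tau)^\top Y+YK(\tau)+V(\tau)$ with $V\ge0$, then $Y(0)\ge0$ implies $Y\ge0$, and $Y(0)>0$ implies $Y>0$.

In particular, $S_i>0$ for $i\ge2$.

## II. Escape under Closed-loop Nash Strategies in AAO LQD Games

Fix $n\ge3$ and $M\ge2$. Let $\mathcal G$ be the space of games with

$$B_1\in\mathbb R^{n\times1},\qquad B_2=\dots=B_M=B\in\mathbb R^{n\times(n-1)},\qquad R_2=\dots=R_M=R.$$

For $M=2$ this only prescribes the numbers of inputs.

Suppose that $[B_1\ B]$ is invertible. Multiply $J_1$ by 10, which leaves the strategies unchanged, and take the columns of $[B_1(10R_1)^{-1/2}\ \ BR^{-1/2}]$ as the basis of the state space. The resulting *normalized* game depends continuously on the original one and has

$$H_1=\mathrm{blkdiag}\{1,0\},\qquad H_2=\dots=H_M=H=\mathrm{blkdiag}\{0,I\}.$$

For a normalized game put $W=-S_1$, $N=-Q_1$, $S=\sum_{i\ge2}S_i$ and $Q=\sum_{i\ge2}Q_i$. Then (3) gives

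$$W'=(A-HS)^\top W+W(A-HS)+N+WH_1W, \tag{6}$$

$$S'=(A+H_1W)^\top S+S(A+H_1W)+Q-\Theta-SHS, \tag{7}$$

where $\Theta=\sum_{i\ne j;\ i,j\ge2}S_iHS_j$. By (P), $W>0$. We write

$$A=\begin{bmatrix}a_0&a^\top\\ f&F\end{bmatrix},\quad N=\begin{bmatrix}N_z&\nu^\top\\ \nu&N_y\end{bmatrix},\quad Q=\begin{bmatrix}Q_z&q^\top\\ q&Q_y\end{bmatrix},\quad b=N_y-aa^\top .$$

### A. The Reference Game

Let $m_*=\mathrm{diag}(1,\frac12,\frac13,\frac15,\dots)$ contain the reciprocals of 1 and of the first $n-2$ primes. The square roots of these entries are rationally independent. Let

$$D_*=\mathrm{blkdiag}\left\{\begin{bmatrix}1&3\\-6&4\end{bmatrix},\,4I_{n-3}\right\}.$$

Its eigenvalues have real parts at least $5/2$. The reference matrices $A_*,N_*,Q_*$ have the blocks

$$\begin{aligned}
&a_0=-998,\quad a=\mathbf e_1,\quad f=0,\quad F=m_*-D_*,\\
&N_z=996855,\quad \nu=-1435\,\mathbf e_1-900\,\mathbf e_2,\quad N_y=8m_*-3\mathbf e_1\mathbf e_1^\top,\\
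&Q_z=2\cdot10^5,\quad q=0,\quad Q_y=8m_*-6\mathbf e_1\mathbf e_1^\top-m_*^2 .
\end{aligned} \tag{8}$$

The reference terminal weights, which contain a large parameter $\Omega$, are

$$W_*=\begin{bmatrix}1001&-\mathbf e_1^\top\\-\mathbf e_1&m_*\end{bmatrix},\qquad S_*=\begin{bmatrix}\Omega^2&2\Omega\,\mathbf e_1^\top\\2\Omega\,\mathbf e_1&m_*+4\mathbf e_1\mathbf e_1^\top\end{bmatrix}. \tag{9}$$

The matrices $Q_*,W_*,S_*$ are positive definite. So is $N_*$, because $N_z-\nu^\top N_y^{-1}\nu=382510$.

The matrix $A_*$ is Hurwitz, since the leading $2\times2$ block of $F$ has trace $-7/2$ and determinant 18, and its other diagonal entries are negative. Since $y$ is fully actuated and $a\neq0$, each pursuer alone can control the plant. Finally,

$$10Q_*\ge2\,\mathrm{blkdiag}\{N_z,N_y\}>N_*,\qquad 10S_*>W_*\quad(\Omega\ge24). \tag{10}$$

The last inequality reduces to $90\Omega^2-40\Omega-49050>0$.

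### B. Fast and Slow Parts of AAO Solutions

Positive definite $W$ and $S$ can be written uniquely as

$$W=\begin{bmatrix}p+k^\top mk&-k^\top m\\-mk&m\end{bmatrix},\qquad S=\begin{bmatrix}\omega^2&\omega\gamma^\top\\ \omega\gamma&\Gamma+\gamma\gamma^\top\end{bmatrix},\quad\omega>0.$$

Put $c=a-mk$, $\mu=a_0+p+k^\top mk$ and $D=\Gamma-F$. We use $c$ as a variable in place of $k=m^{-1}(a-c)$. The closed-loop matrix is

$$\bar A=\begin{bmatrix}\mu&c^\top\\ f-\omega\gamma&-D-\gamma\gamma^\top\end{bmatrix}. \tag{11}$$

Thus $c$ is the only channel through which the pursuers can influence $z$.

For $m$ near $m_*$, let $m_1>\dots>m_{n-1}$ be its eigenvalues, with unit eigenvectors $v_j$ near $\mathbf e_j$. These are smooth functions of $m$. Define

$$\gamma_j=v_j^\top\gamma,\qquad c_j=v_j^\top c,\qquad h_j=\tfrac12\big(\gamma_j^2+c_j^2/m_j\big),$$

and collect the *slow variables* in $X=(p,m,\Gamma,h_1,\dots,h_{n-1})$. The weights (9) correspond to $\omega=\Omega$, $\gamma=2\mathbf e_1$, $c=0$ and

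$$X_*=(1000,\ m_*,\ m_*,\ 2,0,\dots,0).$$

Fix a compact convex neighborhood $\mathcal B$ of $X_*$ on which $m>0$ and

$$\sum_j\iota_j\sqrt{m_j}\ne0\quad\text{for all integer vectors }\iota\text{ with }0<\sum_j|\iota_j|\le4. \tag{12}$$

The vectors $\gamma$ and $c$ are bounded when $X\in\mathcal B$.

For small $\varepsilon\in(0,1)$, call a normalized game *$\varepsilon$-close* if the following hold:

- $A,N,Q$ and $X(0)$ are at distance less than $\varepsilon$ from $A_*,N_*,Q_*$ and $X_*$;
- $\omega(0)>4/\varepsilon$;
- $Q_i<\varepsilon Q_2$ and $S_{if}<\varepsilon S_{2f}$ for $i\ge3$.

Call an interval $[0,\tau_1)$ *regular* if on it the solution of (3) exists, $X\in\mathcal B$ and $\omega>1/\varepsilon$.

**Lemma 1.** *On a regular interval of an $\varepsilon$-close game, the following equations hold up to errors $O(\varepsilon)$, with all coefficients taken at their reference values (8):*

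$$\begin{aligned}
(\log\omega)'&=\mu-\tfrac12\|\gamma\|^2,\\
\gamma'&=\omega c-D^\top\gamma-\tfrac12\|\gamma\|^2\gamma,\\
\Gamma'&=F^\top\Gamma+\Gamma F+Q_y-\Gamma^2,\\
c'&=-\omega m\gamma+\mu c-(D^\top+\gamma\gamma^\top)(c-a)-a_0a+mf+\nu,\\
m'&=cc^\top+b-(D+\gamma\gamma^\top)^\top m-m(D+\gamma\gamma^\top),\\
p'&=2(a_0+a^\top k)p+p^2+N_z+2\nu^\top k+k^\top N_yk .
\end{aligned} \tag{13}$$

*Proof.* We first work with the actual coefficients. For $i\ge3$, the matrix $Y=\varepsilon S_2-S_i$ satisfies

$$Y'=K^\top Y+YK+(\varepsilon Q_2-Q_i)+(\varepsilon-\varepsilon^2)S_2HS_2,\qquad K=\bar A+\tfrac12H(\varepsilon S_2+S_i).$$

Hence $0<S_i\le\varepsilon S_2\le\varepsilon S$ by (P).

Let $\Lambda=\mathrm{blkdiag}\{\omega,I\}$. Then $\Lambda^{-1}S\Lambda^{-1}$ is bounded and $\Lambda H\Lambda=H$. Every term of $\Theta$ has a factor with index at least 3, so $\Lambda^{-1}\Theta\Lambda^{-1}=O(\varepsilon)$. Consequently

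$$\Lambda^{-1}(Q-\Theta)\Lambda^{-1}=\mathrm{blkdiag}\{0,Q_y\}+O(\varepsilon). \tag{14}$$

The first column of (7) now reads

$$(\omega^2)'=\omega^2\big[2\mu-\|\gamma\|^2+O(\varepsilon)\big],\qquad(\omega\gamma)'=\omega^2c+\omega\big[(\mu-\|\gamma\|^2)\gamma-D^\top\gamma+O(\varepsilon)\big].$$

This gives the first two equations.

For the third, let $E=[-\gamma/\omega\ \ I]^\top$. Then $\Gamma=E^\top SE$ and $SE=[0\ \ \Gamma]^\top$. Only the first row of $E$ varies, so $\Gamma'=E^\top S'E$. Substituting (7) and (14) gives the equation.

The equations for $c$ and $m$ are the two lower blocks of (6). For $\xi=(1,k)$ we have $p=\xi^\top W\xi$ and $W\xi=(p,0)$. Thus $p'=\xi^\top W'\xi$, which is the last equation.

The only unbounded terms in (13) are $\omega c$ and $-\omega m\gamma$, and they contain no coefficient of the game. Passing to the reference coefficients therefore costs $O(\varepsilon)$. ∎

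### C. Averaging of AAO Solutions

By (13), the pair $(\gamma_j,c_j)$ is an oscillator of frequency $\omega\sqrt{m_j}$. For a polynomial $\Pi$ in $(\gamma,c)$, let $\langle\Pi\rangle$ be its mean under the substitution

$$\gamma_j=\sqrt{2h_j}\cos\phi_j,\qquad c_j=\sqrt{2m_jh_j}\sin\phi_j,$$

with independent uniform phases $\phi_j$. The mean is polynomial in the $h_j$, so it is also defined when some $h_j$ are negative. With $\bar k=m^{-1}a$ and $\bar\mu=a_0+p+a^\top\bar k$, we have

$$\langle\|\gamma\|^2\rangle=\sum_jh_j,\qquad\langle\mu\rangle=\bar\mu+\sum_jh_j. \tag{15}$$

Define the *averaged system* $X'=\mathcal F(X)$, with the reference coefficients, by

$$\begin{aligned}
p'&=2(a_0+a^\top\bar k)p+p^2+N_z+2\nu^\top\bar k+\bar k^\top N_y\bar k+\sum_j\frac{h_j}{m_j}v_j^\top N_yv_j,\\
m'&=b-D^\top m-mD-\sum_jh_jm_jv_jv_j^\top,\\
\Gamma'&=F^\top\Gamma+\Gamma F+Q_y-\Gamma^2,\\
h_j'&=h_j\Big[\bar\mu-v_j^\top Dv_j-\frac{v_j^\top bv_j}{2m_j}+\frac12\sum_{l\ne j}\frac{m_l+m_j}{m_l-m_j}h_l\Big].
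\end{aligned} \tag{16}$$

Two more lemmas are needed before the main theorem.

**Lemma 2.** *On a regular interval of an $\varepsilon$-close game, the following hold.*

1. *Let $\Pi$ be a fixed polynomial of degree at most four in $(\gamma,c)$, with coefficients smooth in $(p,m,\Gamma)$. Along the solution, $\Pi=\langle\Pi\rangle+U'+O(\varepsilon)$ for a function $U(\tau)=O(\varepsilon)$. The constants may depend on $\Pi$.*
2. *There is a function $\widehat X=X+O(\varepsilon)$ with $\widehat X'=\mathcal F(X)+O(\varepsilon)$.*

*Proof.* Let $L=c^\top\nabla_\gamma-(m\gamma)^\top\nabla_c$ and $\zeta_j=\gamma_j+\mathrm ic_j/\sqrt{m_j}$. Then $L\zeta_j=-\mathrm i\sqrt{m_j}\,\zeta_j$, so every monomial in $\zeta,\bar\zeta$ is an eigenfunction of $L$.

By (12), a monomial of degree at most four has eigenvalue zero only if it is a product of factors $|\zeta_j|^2=2h_j$. The other eigenvalues are bounded away from zero on $\mathcal B$. Dividing by them produces a real polynomial $\widetilde U$, with smooth coefficients, such that $L\widetilde U=\Pi-\langle\Pi\rangle$.

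By (13), $\widetilde U'=\omega L\widetilde U+O(1)$ and $\omega'/\omega=O(1)$. Thus $U=\widetilde U/\omega$ proves part 1.

Since $Lh_j=0$, each component of $X'$ is a polynomial of the kind in part 1, plus $O(\varepsilon)$. Appendix A shows that the means of these polynomials are the right sides of (16). Subtracting the corresponding functions $U$ from $X$ proves part 2. ∎

**Lemma 3.** *We have $\mathcal F(X_*)=0$, and the Jacobian of $\mathcal F$ at $X_*$ is Hurwitz.*

*Proof.* See Appendix B. ∎

### D. Growth of the System Trajectory

**Theorem 1.** *For every $n\ge3$ and $M\ge2$ there is a nonempty open set $\mathcal U\subset\mathcal G$ in which every game has the following properties.*

1. *Condition (4) holds, $A$ is Hurwitz, and $(A,B)$ is controllable.*
2. *Equations (3) have a unique solution for all $\tau\ge0$.*
3. *There is $\kappa>0$ such that, for every $x_0$ with $d_0=\mathrm{dist}(x_0,\mathrm{Ran}\,B)>0$ and every sufficiently large $T$, the Nash trajectory and costs satisfy*

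$$\|x(t)\|\ge\kappa\,d_0\,e^{2(t-t_0)}\quad(t_0\le t\le t_f),\qquad\sum_{i=2}^MJ_i\ge\kappa\,d_0^2\,e^{6T}. \tag{17}$$

*Proof.* Let $\mathcal U$ consist of the games that satisfy part 1, have $[B_1\ B]$ invertible, and have an $\varepsilon$-close normalization. Here $\varepsilon$ is a small constant fixed by the estimates below. All these conditions are open.

To see that $\mathcal U$ is nonempty, take $A=A_*$, $[B_1\ B]=I$, $R=I$, and

$$(R_1,Q_1,S_{1f})=\tfrac1{10}(1,-N_*,-W_*),\qquad(Q_i,S_{if})=\theta_i(Q_*,S_*)\quad(i\ge2),$$

where $\theta_i=\varepsilon/M$ for $i\ge3$ and $\sum_{i\ge2}\theta_i=1$. By Section II-A, this game lies in $\mathcal U$ when $\Omega>\max\{24,4/\varepsilon\}$.

It remains to prove parts 2 and 3 for an $\varepsilon$-close normalized game, where $d_0=|z_0|$. Returning to the original coordinates only changes constants.

*Step 1: choice of a neighborhood.* At $X_*$ we have $\bar\mu=3$, $\sum_jh_j=2$ and $D=D_*$. Lemma 3 and Lyapunov's theorem therefore give inner products $(\cdot,\cdot)_*$ and $(\cdot,\cdot)_\dagger$, and numbers $\sigma,\varrho>0$, with the following properties. The ball $\|X-X_*\|_*\le2\varrho$ lies in $\mathcal B$, and on this ball

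$$\begin{gathered}
(X-X_*,\mathcal F(X))_*\le-\sigma\|X-X_*\|_*^2,\qquad(\psi,D^\top\psi)_\dagger\ge2.3\,\|\psi\|_\dagger^2\ \text{ for all }\psi,\\
\bar\mu\ge\tfrac52,\qquad\bar\mu+\tfrac12\sum_jh_j\ge\tfrac72,\qquad\sum_jh_j\le2.1 .
\end{gathered} \tag{18}$$

These choices do not depend on $\varepsilon$.

*Step 2: existence on every horizon.* Let $[0,\tau_1)$ be the maximal interval on which the solution exists, $\|X-X_*\|_*<\varrho$ and $\omega>1/\varepsilon$. This interval is regular. For small $\varepsilon$, Lemma 2 gives $\widehat X'=\mathcal F(\widehat X)+O(\varepsilon)$, and (18) yields

$$\big(\|\widehat X-X_*\|_*^2\big)'\le-\sigma\|\widehat X-X_*\|_*^2+O(\varepsilon^2).$$

Hence $X=X_*+O(\varepsilon)$ on all of $[0,\tau_1)$.

Next apply part 1 of Lemma 2 to the first equation of (13). By (15) and (18),

$$\log\omega(\tau)-\log\omega(0)\ge\big(\tfrac72-O(\varepsilon)\big)\tau-O(\varepsilon).$$

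For small $\varepsilon$ we conclude that

$$\|X-X_*\|_*\le\varrho/2,\qquad\omega(\tau)\ge(2/\varepsilon)\,e^{3\tau}. \tag{19}$$

So neither inequality defining $\tau_1$ can become an equality. Moreover, $W$ and $\omega'/\omega$ are bounded and $0<S_i\le S$ for $i\ge2$, so the solution cannot blow up in finite time. Thus $\tau_1=\infty$. Uniqueness holds because the right side of (3) is polynomial.

*Step 3: a growing adjoint solution.* If $w'=\bar A^\top w$, then $w(\tau)^\top x(t_f-\tau)$ is constant along every Nash trajectory. Write $w=(\omega\alpha,\ \beta+\alpha\gamma)$ and start from $\alpha(0)=1$, $\beta(0)=0$. When (11) and (13) are substituted, the terms $\omega\alpha c$ cancel and we obtain

$$\alpha'=-\tfrac12\|\gamma\|^2\alpha-\gamma^\top\beta,\qquad\beta'=-D^\top\beta,$$

up to errors $O(\varepsilon)(|\alpha|+\|\beta\|)$. As long as $\psi=\beta/\alpha$ satisfies $\|\psi\|\le1/25$, it follows that

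$$\psi'=-D^\top\psi+\big(\tfrac12\|\gamma\|^2+\gamma^\top\psi\big)\psi+O(\varepsilon).$$

Here $\frac12\|\gamma\|^2\le\sum_jh_j\le2.1$ and $|\gamma^\top\psi|\le0.1$. By (18),

$$\tfrac12\big(\|\psi\|_\dagger^2\big)'\le-0.1\,\|\psi\|_\dagger^2+O(\varepsilon)\|\psi\|_\dagger .$$

Thus $\psi=O(\varepsilon)$ and $\alpha'/\alpha$ is bounded. For small $\varepsilon$ these estimates persist for all $\tau$, and $\alpha$ stays positive.

The first component $w_z=\omega\alpha$ therefore satisfies

$$(\log w_z)'=\mu-\|\gamma\|^2+O(\varepsilon).$$

By (15), the mean of $\mu-\|\gamma\|^2$ is $\bar\mu\ge5/2$. Lemma 2 and (19) give, for small $\varepsilon$ and $0\le\tau\le T$,

$$w_z(T)\ge\tfrac12e^{2(T-\tau)}w_z(\tau),\qquad w=w_z\Big(1,\frac{\psi+\gamma}{\omega}\Big),\qquad\frac{\|\psi\|+\|\gamma\|}{\omega}\le e^{-3\tau}.$$

*Step 4: the lower bounds.* With $\tau=t_f-t$,

$$2w_z(\tau)\|x(t)\|\ge|w(\tau)^\top x(t)|=|w(T)^\top x_0|\ge w_z(T)\big(|z_0|-e^{-3T}\|x_0\|\big).$$

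Once $e^{-3T}\|x_0\|\le|z_0|/2$, this gives $\|x(t)\|\ge\frac18|z_0|e^{2(t-t_0)}$. For the same horizons,

$$\sum_{i\ge2}J_i=\tfrac12x_0^\top S(T)x_0\ge\tfrac12\big(\omega(T)z_0+\gamma(T)^\top y_0\big)^2\ge\tfrac18z_0^2e^{6T}.\qquad∎$$

**Remark 1.**

1. The proof identifies the mechanism of escape. The energy $h_1$ stays near 2, while its phase satisfies $\phi_1'=-\omega\sqrt{m_1}+O(1)$. The evader thus uses a bounded gain to reverse the sign of the coupling $c_1$ at an exponentially large frequency. The pursuers' channel to $z$ averages to zero.
2. There is no conflict with (5). Since $W$ is bounded, $\overline\lambda_P$ grows at least like $e^{6T}$, so the exponent in (5) tends to zero as $T\to\infty$.
3. For $M=2$ the escape survives every small perturbation of all the matrices in (1) and (2). For $M\ge3$ the construction gives players $3,\dots,M$ small state weights, and perturbations must keep $B$ and $R$ common. Theorem 2 shows that some restriction on the input matrices is necessary, because independent perturbations of the $B_i$ generically give the group $n$ actuators.

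## III. Two Remedies for the Group of Players

### A. One More Actuator

Let $T^*\le\infty$ be the supremum of the horizons on which (3) is solvable. The terminal state of the game with horizon $T<T^*$ is $x(t_f)=\Psi(T)x_0$, where $\Psi'=\Psi\bar A$ and $\Psi(0)=I$.

The next theorem is not restricted to $\mathcal G$ and does not need (4). Its proof uses inverse Riccati matrices as a Lyapunov function, a device familiar from single-player control and filtering.

**Theorem 2.** *Consider a time-invariant AAO game with $Q_i>0$ and $S_{if}>0$ for $i\ge2$, and suppose that $H_G=\sum_{i\ge2}H_i>0$. Let $\rho>0$ be the largest number with $H_G\ge\rho^2\sum_{i\ge2}Q_i^{-1}$. Then, for $0\le T<T^*$,*

$$\int_T^{T^*}\Psi(\tau)H_G\Psi(\tau)^\top d\tau\le e^{-2\rho T}\sum_{i=2}^MS_{if}^{-1}. \tag{20}$$

*In particular, for $r>0$ the horizons in $[T,T^*)$ for which $\|x(t_f)\|>r$ form a set of measure at most*

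$$\frac{\sum_{i\ge2}\mathrm{tr}\,S_{if}^{-1}}{\lambda_{\min}(H_G)}\cdot\frac{\|x_0\|^2}{r^2}\,e^{-2\rho T}.$$

*Proof.* By (3), for $i\ge2$,

$$(S_i^{-1})'=-\bar AS_i^{-1}-S_i^{-1}\bar A^\top-H_i-S_i^{-1}Q_iS_i^{-1}.$$

Fix $\xi\in\mathbb R^n$, and put $w=\Psi^\top\xi$ and $V=\sum_{i\ge2}w^\top S_i^{-1}w$. Since $w'=\bar A^\top w$, the terms containing $\bar A$ cancel, and

$$-V'=w^\top H_Gw+\sum_{i\ge2}\|Q_i^{1/2}S_i^{-1}w\|^2\ge\sum_{i\ge2}\Big(\rho^2\|Q_i^{-1/2}w\|^2+\|Q_i^{1/2}S_i^{-1}w\|^2\Big)\ge2\rho V.$$

Therefore $\int_T^{T^*}w^\top H_Gw\,d\tau\le V(T)\le e^{-2\rho T}V(0)$, which is (20). Taking traces and applying Markov's inequality gives the last assertion. ∎

**Remark 2.**

1. The condition $H_G>0$ says that $[B_2\ \cdots\ B_M]$ has rank $n$. By (20), parts 2 and 3 of Theorem 1 have no analogue at this rank. Hence, for $n\ge3$, the largest rank that permits exponential escape on all long horizons is exactly $n-1$.
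2. For $M=2$ and any given $H_2>0$ and $Q_2>0$, no larger rate is valid for all choices of the remaining data. Choose coordinates with $H_2=I$, and take $A=0$, $B_1=0$ and $S_{2f}=Q_2^{1/2}$. Then $\Psi(\tau)=\exp(-\tau Q_2^{1/2})$, whose norm is $e^{-\rho\tau}$.

### B. Commitment

In the games of Theorem 1, the actuators already available are enough for capture if the group can commit to a strategy.

**Theorem 3.** *The set $\mathcal U$ of Theorem 1 can be chosen so that each of its games also admits a constant matrix $K$ with the following property. If the pursuers announce $u_2=-Kx$ and $u_i=0$ for $i\ge3$, the evader has a unique best response on every horizon. Under that response,*

$$\|x(t)\|\le Ce^{-\eta(t-t_0)}\|x_0\|,$$

*with $C,\eta>0$ independent of $T$ and $x_0$. In particular, the pursuers' costs are bounded uniformly in $T$.*

*Proof.* Work with the normalized game and scale the inputs so that $B=[0\ \ I]^\top$. Define

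$$\mathcal R_K(Z)=(A-BK)^\top Z+Z(A-BK)+N+ZH_1Z.$$

The kernel of $B^\top W_*$ is spanned by $\xi=(1,\mathbf e_1)$, and for the reference data

$$\xi^\top\mathcal R_0(W_*)\xi=-1994000+993990+10^6=-10.$$

For $K=sB^\top W_*$ we have $\mathcal R_K(W_*)=\mathcal R_0(W_*)-2sW_*BB^\top W_*$. This matrix is negative definite for large $s$, because $\mathcal R_0(W_*)$ is negative on the kernel of the subtracted term (Finsler's lemma [11]). Fix such a $K$, and add the open condition $\mathcal R_K(W_f)<0$ to the definition of $\mathcal U$, where $W_f=W(0)$. The set remains nonempty.

For a game in $\mathcal U$, choose $\eta>0$ with $\mathcal R_K(W_f)\le-2\eta W_f$. The evader's Riccati equation is $Z'=\mathcal R_K(Z)$ with $Z(0)=W_f$. Put $\widehat A=A-BK+H_1Z$ and $Y=W_f-Z$. Then

$$Y'=\widehat A^\top Y+Y\widehat A+YH_1Y-\mathcal R_K(W_f),\qquad Y(0)=0.$$

Applying (P) to $Z$ and to $Y$ gives $0<Z\le W_f$. Thus $Z$ exists for all $\tau$ and $\widehat A$ is bounded. Completing the square shows that the evader's best response is unique and yields $\dot x=\widehat Ax$. Along this trajectory,

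$$\frac{d}{dt}x^\top Yx\le-2\eta\,x^\top W_fx\le-2\eta\,x^\top Yx.$$

Hence

$$2\eta\int_t^{t_f}x^\top W_fx\,ds\le e^{-2\eta(t-t_0)}x_0^\top W_fx_0 .$$

Since $\widehat A$ is bounded, $\|x(t)\|^2$ is at most a constant times the integral of $\|x\|^2$ over any unit subinterval of $[t_0,t_f]$ containing $t$. This proves the estimate for $T\ge1$. For $T<1$ it follows from the boundedness of $\widehat A$ alone. ∎

Comparing with (17), the ratio of the group's Nash cost to its cost under commitment grows at least like $e^{6T}$ whenever $x_0\notin\mathrm{Ran}\,B$.

## IV. Illustrative Examples

The smallest instance of the construction has $n=3$ and one pursuer. Take $[B_1\ B_2]=I_3$, $R_1=\frac1{10}$, $R_2=I_2$, and

$$A=\begin{bmatrix}-998&1&0\\0&0&-3\\0&6&-\frac72\end{bmatrix},\qquad Q_1=-\frac1{10}\begin{bmatrix}996855&-1435&-900\\-1435&5&0\\-900&0&4\end{bmatrix},\qquad Q_2=\mathrm{diag}\big(2\cdot10^5,\,1,\,\tfrac{15}4\big),$$

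$$S_{1f}=-\frac1{10}\begin{bmatrix}1001&-1&0\\-1&1&0\\0&0&\frac12\end{bmatrix},\qquad S_{2f}=\begin{bmatrix}\Omega^2&2\Omega&0\\2\Omega&5&0\\0&0&\frac12\end{bmatrix}.$$

For every sufficiently large $\Omega$, this game and all games near it satisfy Theorems 1 and 3. The state decays if nobody acts, and it decays if the pursuer commits. Under Nash play on long horizons, it grows exponentially from every $x_0\notin\mathrm{Ran}\,B_2$. Raising the terminal penalty $\Omega$ further does not help the pursuer.

Theorem 2 also bears on the three-pursuer example in [1, Sec. IV]. Its Team-Nash version violates (4), so Theorem 3 of [1] gives no bound for it as posed. The team, however, is a single pursuer with $H_T=I_6/50$ and $Q_T=\frac{25}{12}I_6$. Thus (20) holds with $\rho=1/\sqrt{24}$. This rate corresponds to a factor $e^{-2\rho}\approx0.665$ for every two units of horizon. It agrees with Table I of [1], where the third pursuer's final distances at $t_f=8,10,12,14$ are $2.38$, $1.59$, $1.06$ and $0.70$.

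## V. Conclusion

Dominance of the pursuers' weights does not ensure capture in AAO LQD games, even when the plant is stable and controllable and the Nash solution exists on every horizon. In each dimension $n\ge3$, exponential escape occurs on an open set of games whose pursuers share $n-1$ actuators. With $n$ actuators and positive definite pursuer weights, capture can fail only on an exponentially small set of long horizons among those where the solution exists. Whether robust escape can occur in dimension two remains open.

## Appendix A: Computation of the Averaged System

Different oscillators are independent under the mean, and any monomial that is odd in some $\gamma_j$ or $c_j$ has mean zero. The remaining moments are

$$\langle\gamma_j^2\rangle=h_j,\quad\langle c_j^2\rangle=m_jh_j,\quad\langle\gamma_j^4\rangle=\tfrac32h_j^2,\quad\langle c_j^4\rangle=\tfrac32m_j^2h_j^2,\quad\langle\gamma_j^2c_j^2\rangle=\tfrac12m_jh_j^2.$$

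Since $k=\bar k-m^{-1}c$, the equations for $p$, $m$ and $\Gamma$ in (16) follow directly from (13).

For $h_j$, we use the perturbation formulas for a simple eigenvalue,

$$m_j'=v_j^\top m'v_j,\qquad v_j'=\sum_{l\ne j}\frac{v_l^\top m'v_j}{m_j-m_l}v_l.$$

They give

$$h_j'=\gamma_jv_j^\top\gamma'+\frac{c_j}{m_j}v_j^\top c'-\frac{c_j^2}{2m_j^2}v_j^\top m'v_j+\sum_{l\ne j}\frac{v_l^\top m'v_j}{m_j-m_l}\Big(\gamma_j\gamma_l+\frac{c_jc_l}{m_j}\Big). \tag{21}$$

Write $D_{lj}=v_l^\top Dv_j$ and $b_{lj}=v_l^\top bv_j$, and omit the errors $O(\varepsilon)$. By (13),

$$v_l^\top m'v_j=c_lc_j-(m_l+m_j)\gamma_l\gamma_j+b_{lj}-m_jD_{jl}-m_lD_{lj}.$$

The contributions $\pm\omega\gamma_jc_j$ of the first two terms of (21) cancel. What remains of the four terms has degree at most four. With $\Sigma_j=\sum_{l\ne j}h_l$, their means are, in order,

$$h_j\big(-D_{jj}-\tfrac34h_j-\tfrac12\Sigma_j\big),\qquad h_j\big(\bar\mu-D_{jj}+h_j+\Sigma_j\big),$$

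$$h_j\Big(D_{jj}-\frac{b_{jj}}{2m_j}-\tfrac14h_j\Big),\qquad-h_j\sum_{l\ne j}\frac{m_j}{m_j-m_l}h_l.$$

For the second mean we used that the part of $\mu$ even in $c$ is $\bar\mu+\sum_lc_l^2/m_l$. Adding the four means gives the last line of (16).

## Appendix B: Proof of Lemma 3

*Equilibrium.* At $X_*$ we have $D=D_*$, $v_j=\mathbf e_j$, $\bar k=\mathbf e_1$, $\bar\mu=3$, and

$$D_*^\top m_*+m_*D_*=8m_*-6\mathbf e_1\mathbf e_1^\top,\qquad b=8m_*-4\mathbf e_1\mathbf e_1^\top.$$

These identities give $m'=0$ and $\Gamma'=0$. Next, $h_1'=2(3-1-2)=0$, and $h_j'=0$ for $j\ge2$ because $h_j=0$. Finally,

$$p'=-1994000+10^6+996855-2870+5+10=0.$$

*Reduction to five variables.* Denote variations by $\delta$. The linearization is block triangular, and we remove its blocks in turn. First,

$$\delta\Gamma'=-D_*^\top\delta\Gamma-\delta\Gamma D_*,\qquad\delta h_j'=\Big(-5+\frac{1+m_j}{1-m_j}\Big)\delta h_j\quad(j\ge2).$$

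These blocks are Hurwitz, since $-D_*$ is Hurwitz and $m_j\le\frac12$ for $j\ge2$. With these variations set to zero,

$$\delta m'=-D_*^\top\delta m-\delta m\,D_*-(\delta h_1+2\delta m_{11})\mathbf e_1\mathbf e_1^\top-\sum_{j\ge2}\frac{2\,\delta m_{1j}}{1-m_j}\big(\mathbf e_1\mathbf e_j^\top+\mathbf e_j\mathbf e_1^\top\big).$$

Thus $\delta m_{jl}'=-8\,\delta m_{jl}$ for $j,l\ge3$. For each $j\ge3$, the pair $(\delta m_{1j},\delta m_{2j})$ evolves with the matrix

$$\begin{bmatrix}-5-\frac2{1-m_j}&6\\-3&-8\end{bmatrix},$$

which has negative trace and positive determinant. We set these variations to zero as well.

Now $\delta v_1=2\delta m_{12}\mathbf e_2$ and $\delta\bar k=-\delta m_{11}\mathbf e_1-2\delta m_{12}\mathbf e_2$. Since $b$ and $N_y$ are diagonal,

$$\begin{aligned}
\delta h_1'&=2\big[(\delta p-\delta m_{11})+6\,\delta m_{12}+2\,\delta m_{11}\big],\\
\delta p'&=6\,\delta p+2(1005\,\mathbf e_1+\nu)^\top\delta\bar k+5\,\delta h_1-10\,\delta m_{11}.
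\end{aligned}$$

The remaining block, in the variables $(\delta m_{11},\delta m_{12},\delta m_{22},\delta h_1,\delta p)$, is therefore

$$\begin{bmatrix}-4&12&0&-1&0\\-3&-9&6&0&0\\0&-6&-8&0&0\\2&12&0&0&2\\850&3600&0&5&6\end{bmatrix}.$$

*Stability of the last block.* The leading $3\times3$ submatrix has characteristic polynomial $\Delta=\lambda^3+21\lambda^2+212\lambda+720$. Put $\Delta_1=\lambda^2+17\lambda+108$. Taking the Schur complement of that submatrix gives the characteristic polynomial of the whole block:

$$\begin{aligned}
&(\lambda-6)\big[\lambda\Delta+2\Delta_1-36(\lambda+8)\big]-2\big[5\Delta-850\Delta_1+10800(\lambda+8)\big]\\
&\qquad=\lambda^5+15\lambda^4+78\lambda^3+924\lambda^2+800\lambda+4032 .
\end{aligned}$$

The first column of its Routh array is

$$1,\quad15,\quad\frac{82}5,\quad\frac{17964}{41},\quad\frac{189760}{499},\quad4032.$$

All entries are positive, so this block is Hurwitz as well. ∎
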